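# Maximum principle for a general optimal control problem with weakly singular integral equations on a variable time interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Volterra control systems on a variable time interval with endpoint, pure state and mixed constraints. Dmitruk and Osmolovskii proved stationarity conditions for this problem when the kernel is of class $C^2$, the mixed constraints are regular, and the ends of the trajectory are off the state boundary. We allow a kernel that is $C^1$ off the diagonal and has an integrable singularity on it, subject to a bound on its first derivatives. Regularity of the mixed constraints is required only along the reference process, and the ends are unrestricted. We prove stationarity conditions for an extended weak minimum and the full maximum principle for an extended Pontryagin minimum. For nonsingular kernels, under compatibility, regularity and controllability assumptions at the ends, the multipliers of the maximum principle can be chosen nondegenerate even if the ends lie on the state boundary. For the Abel kernel of order $\gamma$, with state constraints inactive at the final time, the classical transversality condition in the final time holds if $\gamma>1/2$. For every $\gamma<1/2$ it can fail at a global minimum.

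*Mathematics Subject Classification.* Primary: 49K21; Secondary: 45D05, 26A33.

*Key words and phrases.* Volterra equation, weakly singular kernel, maximum principle, state constraints, mixed constraints, change of time, nondegeneracy, transversality.

## 1. Introduction

For ordinary differential equations, the maximum principle is known for problems that combine a variable time interval with state and regular mixed constraints [6, 7]. There are also refinements that keep it informative when the trajectory starts or ends on the state boundary [1, 11]. For Volterra equations the theory is less complete. This is especially so for weakly singular kernels, such as the Abel kernel $(t-s)^{\gamma-1}$, $0<\gamma<1$, which represents a Caputo derivative.

For nonsingular kernels, De la Vega [5] treated a free terminal time, and Bonnans, De la Vega and Dupuis [3, 4] treated state constraints on a fixed interval. Dmitruk and Osmolovskii studied state and mixed constraints on a fixed interval [8], a variable interval without these constraints [9], and then the general problem [10]. Our starting point is Theorem 3.1 of [10]. It gives stationarity conditions, without a maximum condition, for a $C^2$ kernel, mixed constraints that are regular at all feasible points, and a trajectory whose ends are off the state boundary.

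For weakly singular kernels, maximum principles on a fixed interval were proved by Lin and Yong [14], by Bergounioux and Bourdin [2] with terminal constraints, and by Moon [15] with state constraints. These papers do not treat mixed constraints. They need less smoothness in time than we do, so their results are not special cases of ours. Fractional systems with a free terminal time were considered in [16] for smooth trajectories without state or mixed constraints, and numerically in [12].

The conditions of [10] that come from variations of time involve the integral $\int_{t_0}^t f_t\,ds$ of the derivative of the kernel. For an Abel kernel this integral diverges, so those conditions cannot even be written down. We obtain three results.

- Theorem 3.1 treats the general problem for weakly singular kernels (Assumption WS) and mixed constraints that are regular along the reference process (Assumption LR). It contains the theorem of [10], and for a Pontryagin minimum it adds the maximum condition. To our knowledge, this addition is new for the general problem even when the kernel is smooth.
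- Theorem 3.3 gives nondegenerate multipliers for a Pontryagin minimum with ends on the state boundary. It concerns nonsingular kernels and requires conditions (N1)–(N3) at the ends. The controllability condition at the right end involves the whole past of the process.
- Theorem 3.4 concerns the Abel kernel, with state constraints inactive at the final time. The classical transversality condition in the final time holds for $\gamma>1/2$ and can fail for each $\gamma<1/2$. For $\gamma=1/2$ we prove it only when the right-hand side has a limit at the final time.

Several tools are borrowed. The change of time and the removal of singular multipliers follow [8, 10]. Sliding modes for integral equations are classical [17]. The passage from finitely many trial controls to all of them by compactness belongs to the Dubovitskii–Milyutin school, as does the insertion of short arcs by a degenerate change of time; see [6, 7]. Conditions (N1)–(N3) are modelled on [1, 11]. Double integrals similar to our memory term occur in the energy of nonlocal Lagrangian systems [13].

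Section 2 states Problem A and Section 3 the results. Section 4 introduces an auxiliary Problem B on a fixed interval. Section 5 proves a multiplier rule for it, and Section 6 analyses that rule. Sections 7, 8 and 9 complete the proofs of the three theorems.

## 2. General problem with integral equations on a variable time interval (Problem A)

The control system is
$$x(t)=x(t_0)+\int_{t_0}^t f(t,s,x(s),u(s),v(s))\,ds,\qquad t\in[t_0,t_1],\quad t_0<t_1. \tag{1}$$
The state $x\in\mathbb R^n$ is continuous. The controls $u,v$ are measurable, essentially bounded vector functions. With $e=(t_0,x(t_0),t_1,x(t_1))$, Problem A is
$$J=\varphi_0(e)\to\min,\qquad \varphi_i(e)\le0\ \ (i\ge1),\qquad \eta(e)=0, \tag{2}$$
$$F_i(t,x(t),u(t),v(t))\le0,\qquad G(t,x(t),u(t),v(t))=0,\qquad v(t)\in V\quad\text{a.e.}, \tag{3}$$
$$\Phi_k(t,x(t))\le0\quad\text{for all }t. \tag{4}$$
There are finitely many constraints, $\eta$ and $G$ are vector valued, and $V$ is an arbitrary set. The control $v$ may be absent, as it is in [10].

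We call a function *smooth* if it is continuous together with its first derivatives in all arguments other than $v$. The functions $\varphi_i,\eta$ are smooth on an open set $\mathcal P$. The functions $F_i,G$ are smooth on an open set $\mathcal Q$, and the $\Phi_k$ are smooth on its projection to the $(t,x)$-space. Let $\mathcal R$ be an open set of points $(t,s,x,u,v)$.

**Assumption WS (weak singularity).** The kernel $f$ is defined and smooth on $\mathcal R\cap\{s<t\}$. For every compact $\Omega\subset\mathcal R$ there is an integrable Borel function $\kappa$ on $(0,\infty)$ such that
$$|f|+|f_x|+|f_u|+|f_t+f_s|+(t-s)|f_t|\le\kappa(t-s)\qquad\text{on }\Omega\cap\{s<t\}. \tag{5}$$

Every $f$ that is smooth on all of $\mathcal R$ satisfies WS. So does every finite sum of terms $K(t-s)g(t,s,x,u,v)$, where $g$ is smooth, $K\in C^1(0,\infty)$, and $K(z)$, $zK'(z)$ are integrable near zero. This includes logarithmic kernels and systems of several fractional orders.

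**Definition 2.1.** A *process* is a solution $w=(x,u,v)$ of (1) with $e\in\mathcal P$ for which there are compact sets $\Omega\subset\mathcal R$, $\Omega'\subset\mathcal Q$ such that, for almost every $s$,
$$(s,w(s))\in\Omega',\qquad (t,s,w(s))\in\Omega\quad\text{for all }t\in[s,t_1].$$
A process is *admissible* if it satisfies the constraints in (2)–(4).

The margin in $\mathcal Q$ is implicit in [10], where $F_i$ and $G$ are differentiated as operators in $L_\infty$.

Fix an admissible process $w^0=(x^0,u^0,v^0)$ on $\Delta=[a,b]$, with endpoint vector $e^0$.

**Definition 2.2.** Consider sequences of admissible processes $w^\nu$ with $J(w^\nu)<J(w^0)$, together with increasing Lipschitz bijections $\rho_\nu$ of $\Delta$ onto their time intervals, such that
$$\rho_\nu\to\mathrm{id}\ \text{ in }W^{1,\infty},\qquad x^\nu\circ\rho_\nu\to x^0\ \text{ uniformly}.$$
The process $w^0$ is an *extended weak minimum* if there is no such sequence with $(u^\nu,v^\nu)\circ\rho_\nu\to(u^0,v^0)$ in $L_\infty$. It is an *extended Pontryagin minimum* if there is no such sequence for which this convergence holds in $L_1$ and the sets $\Omega,\Omega'$ can be taken independent of $\nu$.

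The first notion is that of [10]. Every strong or global minimum is a minimum in both senses.

Let $\mathcal Q^0$ be the open set of points $(s,x,u,v)\in\mathcal Q$ such that $(t,s,x,u,v)\in\mathcal R$ for all $t$ between $s$ and $b$, inclusive. Let $\mathcal G$ be the smallest closed set containing $(s,w^0(s))$ for almost all $s$. It is a compact subset of $\mathcal Q^0$.

A point of $\mathcal Q$ with $F_i\le0$, $G=0$ is *regular* if the gradients $F_{iu}$ of the active inequalities and the rows of $G_u$ are positively–linearly independent. This means that no nontrivial combination of them, with nonnegative coefficients at the $F_{iu}$, vanishes. Equivalently, $G_u$ has full row rank and some $d\in\ker G_u$ satisfies $F_{iu}d<0$ for all active $i$.

**Assumption LR (local regularity).** Every point of $\mathcal G$ is regular.

Finally, put
$$U(s)=\{(u,v):\ v\in V,\ (s,x^0(s),u,v)\text{ is a regular point lying in }\mathcal Q^0\}.$$

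## 3. Maximum principle in Problem A

Square brackets denote evaluation along $w^0$. For example, $f[t,s]=f(t,s,w^0(s))$ and $F[s]=F(s,w^0(s))$.

A tuple of multipliers consists of vectors $\alpha=(\alpha_0,\alpha_1,\dots)$ and $\beta$, finite Borel measures $p$ and $\mu_k$ on $\Delta$, and integrable functions $h=(h_i)$ and $m$. The measure $p$ takes values in row $n$-vectors. Define $l=\sum_{i\ge0}\alpha_i\varphi_i+\beta\eta$, whose derivatives are always taken at $e^0$, and
$$H(s,x,u,v)=\int_{(s,b]}p(dt)\,f(t,s,x,u,v),\qquad \overline H=H-h(s)F-m(s)G, \tag{6}$$
$$M(s)=\int_{(s,b]}p(dt)\int_a^s f_t[t,\sigma]\,d\sigma,\qquad D(s)=\int_{(s,b]}p(dt)\,(f_t+f_s)[t,s]-h(s)F_t[s]-m(s)G_t[s]. \tag{7}$$

By Fubini's theorem, $\int_{(s,b]}\kappa(t-s)\,|p|(dt)$ is integrable in $s$. Exhausting $\mathcal Q^0$ by compact sets, we see that for almost every $s$ the function $H(s,\cdot)$ is defined and smooth on the corresponding section of $\mathcal Q^0$. The functions $H[s]$, $H_x[s]$, $H_u[s]$ and $D$ are integrable. So is the memory term $M$, because
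$$\int_a^b|M|\,ds\le\int_\Delta|p|(dt)\int_a^t(t-\sigma)\,|f_t[t,\sigma]|\,d\sigma<\infty .$$

The optimality conditions are the following.

a) Nonnegativity: $\alpha_i\ge0$, $h_i\ge0$, $\mu_k\ge0$.

b) Nontriviality: $|\alpha|+|\beta|+\sum_k\mu_k(\Delta)>0$.

c) Complementary slackness: $\alpha_i\varphi_i(e^0)=0$ for $i\ge1$, $\;h_i(s)F_i[s]=0$ a.e., and $\Phi_k[s]\,\mu_k(ds)=0$.

d) The adjoint equation, in which $\delta_b$ is the unit mass at $b$:
$$p(ds)=\overline H_x[s]\,ds-\sum_k\Phi_{kx}[s]\,\mu_k(ds)-l_{x_1}\delta_b(ds). \tag{8}$$

e) Transversality in $x$: $\;p(\Delta)=l_{x_0}$.

f) Stationarity in $u$: $\;\overline H_u[s]=0$ a.e.

g) The energy law: for almost all $s$,
$$H[s]+M(s)=E(s):=-l_{t_0}+\int_a^sD\,d\sigma-\sum_k\int_{[a,s)}\Phi_{kt}\,d\mu_k. \tag{9}$$

h) Transversality in time:
$$E(b)-\sum_k\Phi_{kt}[b]\,\mu_k(\{b\})=l_{t_1}. \tag{10}$$

i) The maximum condition: for almost all $s$,
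$$H[s]=\max_{(u,v)\in U(s)}H(s,x^0(s),u,v). \tag{11}$$

**Theorem 3.1.** *Let Assumptions WS and LR hold.*

*(A) If $w^0$ is an extended weak minimum, then some tuple of multipliers satisfies a)–h).*

*(B) If $w^0$ is an extended Pontryagin minimum, then some tuple satisfies a)–i).*

**Corollary 3.2.** *Suppose that $v$ is absent, $f\in C^2(\mathcal R)$, LR holds, and $\Phi_k[a]<0$, $\Phi_k[b]<0$ for all $k$. Then part (A) gives all the conclusions of [10, Theorem 3.1].*

When an end lies on the state boundary, Theorem 3.1 may carry no information. Suppose, for instance, that $(t_0,x(t_0))$ is fixed and $\Phi_1[a]=0$. Then $\alpha=0$, $\mu_1=\delta_a$, $p=-\Phi_{1x}[a]\delta_a$, with a suitable $\beta$ and the other multipliers zero, satisfy a)–i) for every admissible process. The next theorem excludes such tuples. For a kernel that is smooth on all of $\mathcal R$, put $R(t)=\int_a^tf_t[t,s]\,ds$.

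**Theorem 3.3.** *Let $f$ be smooth on all of $\mathcal R$, let LR hold, and let $w^0$ be an extended Pontryagin minimum. Assume the following.*

*(N1) Every $(t_0,x_0,t_1,x_1)$ near $e^0$ that satisfies the constraints in (2) also satisfies $\Phi_k(t_0,x_0)\le0$ and $\Phi_k(t_1,x_1)\le0$ for all $k$.*

*(N2) At $e^0$, the gradients of the active $\varphi_i$, $i\ge1$, and of the components of $\eta$ are positively–linearly independent.*

*(N3) There are $(u_-,v_-)\in U(a)$ and $(u_+,v_+)\in U(b)$ such that*
$$\begin{aligned}
&\Phi_{kt}[a]+\Phi_{kx}[a]\,f(a,a,x^0(a),u_-,v_-)<0&&\text{whenever }\Phi_k[a]=0,\\
&\Phi_{kt}[b]+\Phi_{kx}[b]\,\big(f(b,b,x^0(b),u_+,v_+)+R(b)\big)>0&&\text{whenever }\Phi_k[b]=0 .
\end{aligned} \tag{12}$$

*Then some tuple satisfies a)–i) and*
$$\alpha_0+|p|\big((a,b]\big)+\sum_k\mu_k\big((a,b)\big)>0. \tag{13}$$

Conditions (N1) and (N2) hold, for example, when both ends are fixed. We do not prove an analogue of Theorem 3.3 for singular kernels.

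For a smooth kernel and a control continuous at $b$, with the state constraints inactive there, (9) and (10) give the classical relation $l_{t_1}+l_{x_1}\dot x^0(b)=0$. For a singular kernel, $x^0$ need not be differentiable and $H[s]$ may be unbounded near $b$. Whether the classical relation survives depends on the order of the singularity.

**Theorem 3.4.** *Let $f=(t-s)^{\gamma-1}g(s,x,u,v)$ with $0<\gamma<1$ and $g$ smooth. Let LR hold, and let $\Phi_k[b]<0$ for all $k$.*

*(A) Suppose that, for some vector $g_*$,*
$$g[s]-g_*=o\big((b-s)^{1-2\gamma}\big)\quad\text{as }s\to b\text{ outside a null set}. \tag{14}$$
*This is automatic if $\gamma>1/2$. Then, for every tuple satisfying a)–h), the function $l_{x_1}x^0(t)$ has a left derivative at $b$, and*
$$l_{t_1}+\frac{d^-}{dt}\big(l_{x_1}x^0(t)\big)\Big|_{t=b}=0. \tag{15}$$

*(B) For every $\gamma\in(0,1/2)$ there is a problem of this form, without constraints (3) and (4), whose global minimizer satisfies (14) with $O$ in place of $o$ and violates (15) for every tuple satisfying a)–h). The left derivative in this example exists and is finite.*

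## 4. Problem B on a fixed time interval

We pull competing processes back to $\Delta$ and regard the change of time $\rho$ as an unknown. Assumptions WS and LR are in force from now on, and $C$ denotes various constants.

Let $\mathcal K=C(\Delta,L_1(\Delta,\mathbb R^n))$, with elements written as $A(t,s)$. The formula $(\mathcal IA)(t)=\int_\Delta A(t,s)\,ds$ defines a bounded linear operator $\mathcal I:\mathcal K\to C(\Delta,\mathbb R^n)$.

**Smoothness of the transformed kernel.** Let $B\subset\Delta$ be measurable. Let $\tilde u,\tilde v$ be measurable functions on $B$ such that $(s,x^0(s),\tilde u(s),\tilde v(s))$ lies almost everywhere in a compact subset of $\mathcal Q^0$. For $(\rho,x,u)\in W^{1,\infty}(\Delta)\times C(\Delta)\times L_\infty(B)$ put
$$\mathcal N(\rho,x,u)(t,s)=f\big(\rho(t),\rho(s),x(s),u(s),\tilde v(s)\big)\,\dot\rho(s)\qquad(s\in B,\ s<t), \tag{16}$$
and put $\mathcal N=0$ for all other $(t,s)$.

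**Lemma 4.1.** *On some ball $\mathcal O$ centred at $(\mathrm{id},x^0,\tilde u)$, the map $\mathcal N$ is of class $C^1$ with values in $\mathcal K$. Its derivative at the centre sends $(\theta,\bar x,\bar u)$ to the kernel*
$$f\,\dot\theta(s)+f_t\,\big(\theta(t)-\theta(s)\big)+(f_t+f_s)\,\theta(s)+f_x\bar x(s)+f_u\bar u(s)\qquad(s\in B,\ s<t). \tag{17}$$
*The maps $t\mapsto\mathcal N(\xi)(t,\cdot)\in L_1$, $\xi\in\mathcal O$, are uniformly bounded and equicontinuous, and their values form a uniformly integrable family.*

*Proof.* Take $\mathcal O$ so small that $1/2\le\dot\rho\le2$ and all arguments of $f$ in (16) lie in one compact set $\Omega\subset\mathcal R$. Let $\kappa$ correspond to $\Omega$.

Choose $\vartheta\in C^1(\mathbb R)$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. The function $f^\delta=\vartheta((t-s)/\delta)f$, extended by zero, is smooth on $\mathcal R$. The corresponding kernel $\mathcal N^\delta$ vanishes for $t-s\le\delta/4$. Since $f^\delta$ and its derivatives are uniformly continuous on $\Omega$, all assertions hold for $\mathcal N^\delta$, even with $L_\infty$ in place of $L_1$.

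The cutoff factor is annihilated by $\partial_t+\partial_s$, and $z\vartheta'(z)$ is bounded. Hence, for $\delta'<\delta$, the difference $f^{\delta'}-f^\delta$ satisfies (5) with the majorant $C\kappa\,1_{(0,\delta)}$. Moreover,
$$|\theta(t)-\theta(s)|\le2\|\dot\theta\|_\infty\,\big(\rho(t)-\rho(s)\big).$$
Group the terms of the derivative as in (17). It follows that $\mathcal N^{\delta'}-\mathcal N^\delta$, and its derivative at any point of $\mathcal O$ in any unit direction, are bounded pointwise by
$$C\,(\kappa1_{(0,\delta)})\big(\rho(t)-\rho(s)\big)\,\dot\rho(s).$$
The integral of this bound in $s$ is at most $C\int_0^\delta\kappa$. Thus $\mathcal N^\delta$ and its derivative converge uniformly on $\mathcal O$ as $\delta\to0$. The pointwise limits are (16) and, at the centre, (17). All the assertions pass to the uniform limit. ∎

Write $\mathcal N_0$ for the map (16) with $B=\Delta$ and $(\tilde u,\tilde v)=(u^0,v^0)$.

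**Trial controls.** A *trial control* is a triple $(\omega,v,B)$ of the following kind. The set $B\subset\Delta$ is measurable and $v\in V$. The function $\omega(t,x)$ is $C^1$ on a neighbourhood of $\{(s,x^0(s)):s\in\overline B\}$. On that neighbourhood, the point $(t,x,\omega(t,x),v)$ lies in $\mathcal Q^0$ and satisfies $G=0$ and $F_i<0$ for all $i$.

Fix trial controls $(\omega_j,v_j,B_j)$, $j=1,\dots,N$, where $N=0$ is allowed. Let $\mathcal N_j(\rho,x)$ be the kernel (16) with $B=B_j$, $\tilde v=v_j$ and $u(s)=\omega_j(\rho(s),x(s))$. Put
$$A_j=\mathcal N_j-1_{B_j}(s)\,\mathcal N_0 .$$
By Lemma 4.1 and the chain rule, $A_j$ has the smoothness, equicontinuity and integrability properties listed in that lemma.

**Statement of Problem B.** The unknown is
$$\xi=(\rho,x_0,x,u,\lambda)\in X=W^{1,\infty}\times\mathbb R^n\times C\times L_\infty\times\mathbb R^N,$$
and the reference point is $\xi^0=(\mathrm{id},x^0(a),x^0,u^0,0)$. With $e=(\rho(a),x_0,\rho(b),x(b))$, define $T=(T_1,T_2,T_3)$ by
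$$T_1=x-x_0-\mathcal I\Big[\mathcal N_0+\sum_j\lambda_jA_j\Big],\qquad T_2=G(\rho,x,u,v^0),\qquad T_3=\eta(e). \tag{18}$$
Its values lie in a product $Y$ of spaces $C$, $L_\infty$ and a finite-dimensional space. Also define
$$S=\big(\varphi_0(e)-J(w^0),\ (\varphi_i(e))_{i\ge1},\ F(\rho,x,u,v^0),\ \Phi(\rho,x),\ -\lambda\big).$$
Its values lie in a product $Z$ of the same kind, with $F$ taken in $L_\infty$ and $\Phi$ in $C$. The cone $Z_-$ of nonpositive elements has nonempty interior.

Problem B is to minimize the first component of $S$, subject to $T=0$ and to nonpositivity of the other components. The maps $T$ and $S$ are $C^1$ near $\xi^0$, with $T(\xi^0)=0$ and $S(\xi^0)\in Z_-$. Below, $T'$ and $S'$ denote their derivatives at $\xi^0$.

**Lemma 4.2.** *The operator $(T_1',T_2')$ has a bounded right inverse $P_0$. It does not depend on the trial controls, and its values have zero components in $\rho$, $x_0$ and $\lambda$.*

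*Proof.* By LR and compactness of $\mathcal G$, the matrix $G_u^+=G_u^\top(G_uG_u^\top)^{-1}$ is bounded along $w^0$. Given $(y_1,y_2)$, put $\bar u=G_u^+(y_2-G_x\bar x)$. It remains to solve
$$\bar x-\mathcal I\big[(f_x-f_uG_u^+G_x)\bar x\big]=y_1+\mathcal I\big[f_uG_u^+y_2\big].$$
By Lemma 4.1, the integral operator on the left acts in $C$. In the equivalent norm $\max_te^{-ct}|\bar x(t)|$, its norm is at most $C\int_0^\infty\kappa(z)e^{-cz}dz$. This is less than $1$ for large $c$. ∎

## 5. Lagrange multipliers rule for Problem B

When $N>0$, points of Problem B describe sliding modes rather than processes. We first show that they can be replaced by processes that satisfy all the constraints exactly.

**Lemma 5.1.** *Suppose that $T'$ is surjective and that some $\bar\xi$ satisfies $T'\bar\xi=0$ and $S(\xi^0)+S'\bar\xi\in\operatorname{int}Z_-$. Then $w^0$ is not an extended Pontryagin minimum. If $N=0$, it is not an extended weak minimum.*

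*Proof.* The operator $T_3'$ maps $\ker(T_1',T_2')$ onto its finite-dimensional target. Together with Lemma 4.2, this gives a bounded right inverse $P$ of $T'$. Apply the implicit function theorem to the equation
$$T(\xi^0+\varepsilon\bar\xi+Pz)=(y,0,0)$$
with unknown $z$. We get a $C^1$ map $\xi(\varepsilon,y)$, defined for small $\varepsilon\in\mathbb R$ and $y\in C(\Delta,\mathbb R^n)$, such that
$$T(\xi(\varepsilon,y))=(y,0,0),\qquad \xi(\varepsilon,0)=\xi^0+\varepsilon\bar\xi+o(\varepsilon).$$
For small $\varepsilon>0$,
$$S(\xi(\varepsilon,0))=(1-\varepsilon)S(\xi^0)+\varepsilon\big(S(\xi^0)+S'\bar\xi+o(1)\big)\in\operatorname{int}Z_- .$$
If $N=0$, compose the components $x,u$ of $\xi(\varepsilon,0)$, and also $v^0$, with $\rho^{-1}$. This gives admissible processes of smaller cost that approach $w^0$ in the extended weak sense.

Now let $N>0$, and fix a small $\varepsilon>0$. Choose $\delta>0$ such that, for $\|y\|\le\delta$, the point $\xi_y=\xi(\varepsilon,y)$ satisfies
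$$S(\xi_y)\in\operatorname{int}Z_-,\qquad \|\xi_y-\xi(\varepsilon,0)\|\le\varepsilon .$$
Its component $\lambda=\lambda(y)$ then has $\lambda_j>0$ and $\sum\lambda_j<1$.

Divide $\Delta$ into $\nu$ equal cells. In each cell, starting from its left end, lay off consecutive intervals of relative lengths $\lambda_1,\dots,\lambda_N$. Let $\chi_j^\nu(s;\lambda)$ be the indicator of the union of the $j$-th intervals. It depends continuously on $\lambda$ in $L_1$, and
$$|\chi_j^\nu-\lambda_j|\le1,\qquad \Big|\int_a^s(\chi_j^\nu-\lambda_j)\,d\sigma\Big|\le\frac{b-a}{\nu}.$$
Approximation by step functions shows that $\int_\Delta(\chi_j^\nu-\lambda_j)\phi\,ds\to0$ as $\nu\to\infty$, uniformly in $\lambda$ and in $\phi$ from any compact subset of $L_1$.

Define
$$\Pi_\nu(y)=\sum_j\mathcal I\Big[\big(\chi_j^\nu(\cdot\,;\lambda(y))-\lambda_j(y)\big)A_j(\xi_y)\Big],\qquad\|y\|\le\delta .$$
By Lemma 4.1, each $\Pi_\nu$ is continuous, and the values of all the $\Pi_\nu$ form a bounded equicontinuous family. They therefore lie in a convex compact set $Y_0\subset C(\Delta,\mathbb R^n)$ that contains zero. Put $Y_1=Y_0\cap\{\|y\|\le\delta\}$.

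The sets $\{A_j(\xi_y)(t,\cdot):y\in Y_1,\ t\in\Delta\}$ are compact in $L_1$. Hence $\Pi_\nu\to0$ uniformly on $Y_1$, and $\Pi_\nu(Y_1)\subset Y_1$ for large $\nu$. Schauder's theorem gives $y\in Y_1$ with $y=\Pi_\nu(y)$. At the point $\xi_y$, the equality $T_1=\Pi_\nu(y)$ reads
$$x=x_0+\mathcal I\Big[\mathcal N_0+\sum_j\chi_j^\nu A_j\Big].$$

Use the control $(\omega_j(\rho(s),x(s)),v_j)$ where $s\in B_j$ and $\chi_j^\nu(s)=1$, and the control $(u(s),v^0(s))$ elsewhere. After composition with $\rho^{-1}$, the last equality is exactly (1). Both kinds of control values satisfy (3). The remaining constraints hold and the cost is smaller than $J(w^0)$, because $T_3(\xi_y)=0$ and $S(\xi_y)\in\operatorname{int}Z_-$.

The trial controls act on a set of measure $O(\varepsilon)$, and all graphs stay in fixed compact sets. Letting $\varepsilon\to0$, we obtain a sequence of the kind excluded by Definition 2.2. ∎

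**Lemma 5.2.** *Let $w^0$ be an extended Pontryagin minimum, or let $N=0$ and $w^0$ be an extended weak minimum. Then there is a nonzero pair $(y^*,z^*)\in Y^*\times Z^*$ with*
$$z^*\ge0,\qquad \langle z^*,S(\xi^0)\rangle=0,\qquad y^*T'+z^*S'=0 .$$

*Proof.* The range of $T'$ contains the graph of $T_3'P_0$, a closed subspace of finite codimension. Hence this range is closed. If it is not all of $Y$, take $z^*=0$ and a nonzero $y^*$ annihilating it.

If $T'$ is surjective, consider the convex set
$$\big\{(T'\bar\xi,\ S(\xi^0)+S'\bar\xi-z):\ \bar\xi\in X,\ z\in\operatorname{int}Z_-\big\}.$$
It is open by the open mapping theorem, and it misses zero by Lemma 5.1. A nonzero functional $(y^*,z^*)$ that is nonnegative on it satisfies $y^*T'+z^*S'=0$, $z^*\ge0$ and $\langle z^*,S(\xi^0)\rangle\ge0$. The last number is zero because $S(\xi^0)\in Z_-$. ∎

Write $y^*=(p,m,\beta)$ and $z^*=(\alpha,h,\mu,\zeta)$. For the moment, $h$ and $m$ are elements of $L_\infty^*$. Variations with $\bar\lambda=0$ give the Euler–Lagrange equation: for all $(\theta,\bar x_0,\bar x,\bar u)$,
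$$\begin{aligned}
&l_{t_0}\theta(a)+l_{x_0}\bar x_0+l_{t_1}\theta(b)+l_{x_1}\bar x(b)+\int_\Delta p(dt)\Big(\bar x-\bar x_0-\mathcal I\,\mathcal N_0'(\theta,\bar x,\bar u)\Big)(t)\\
&\quad+\langle h,F_t\theta+F_x\bar x+F_u\bar u\rangle+\langle m,G_t\theta+G_x\bar x+G_u\bar u\rangle+\sum_k\int_\Delta(\Phi_{kt}\theta+\Phi_{kx}\bar x)\,d\mu_k=0 .
\end{aligned} \tag{19}$$
Variation of $\lambda_j$ gives $\langle p,\mathcal IA_j(\xi^0)\rangle=-\zeta_j\le0$. By Fubini's theorem, this says that each of the chosen trial controls satisfies
$$\int_B\Big(H\big(s,x^0(s),\omega(s,x^0(s)),v\big)-H[s]\Big)\,ds\le0. \tag{20}$$

Inserting the values of $P_0$ into (19), we obtain
$$\|p\|+\|m\|\le C\,\mathsf n,\qquad \mathsf n:=|\alpha|+|\beta|+\sum_k\langle\mu_k,1\rangle+\sum_i\langle h_i,1\rangle, \tag{21}$$
where $C$ does not depend on the trial controls. If $\mathsf n=0$, then $p$, $m$ and $\zeta$ vanish as well, which is impossible. So we may normalize $\mathsf n=1$.

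Let $\Lambda$ be the set of tuples $(\alpha,\beta,p,\mu,h,m)$ with $\alpha,\mu,h\ge0$ and $\mathsf n=1$ that satisfy (19) and
$$\alpha_i\varphi_i(e^0)=0\ \ (i\ge1),\qquad\langle h_i,F_i[\cdot]\rangle=0,\qquad\langle\mu_k,\Phi_k[\cdot]\rangle=0 .$$

**Proposition 5.3.** *If $w^0$ is an extended weak minimum, then $\Lambda$ is nonempty. If it is an extended Pontryagin minimum, then some tuple in $\Lambda$ satisfies (20) for all trial controls.*

*Proof.* The first assertion is the case $N=0$. The set $\Lambda$ is weak\* closed, and it is bounded by (21), so it is weak\* compact. Each inequality (20) is weak\* closed, since its left side is the value of $p$ on a fixed continuous function. We have shown that any finite number of these inequalities hold at some point of $\Lambda$. By compactness, all of them hold at some point. ∎

## 6. Analysis of the Euler–Lagrange equation for Problem B

Fix a tuple in $\Lambda$. We show that it satisfies a)–h).

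**Lemma 6.1.** *There are $\delta>0$ and a bounded measurable function $d(s)$ such that, almost everywhere, $G_u[s]d(s)=0$ and $F_{iu}[s]d(s)\le-1$ whenever $F_i[s]\ge-\delta$.*

*Proof.* At a point of $\mathcal G$, choose $d\in\ker G_u$ with $F_{iu}d\le-2$ for the active $i$. At nearby points, the orthogonal projection of $d$ onto $\ker G_u$ satisfies $F_{iu}d\le-1$ for these $i$. The other $F_i$ stay below a negative constant there. Cover $\mathcal G$ by finitely many such neighbourhoods and patch the projections measurably. ∎

**The $u$-component.** Keeping only $\bar u$ in (19), we get
$$\langle h,F_u\bar u\rangle+\langle m,G_u\bar u\rangle=\int_a^bH_u[s]\,\bar u(s)\,ds. \tag{22}$$
Since $h_i\ge0$ and $\langle h_i,F_i\rangle=0$, the functional $h_i$ vanishes on functions supported in $\{F_i<-\delta\}$. Take $\bar u=-1_Bd$ with $B$ measurable. Then
$$0\le\sum_i\langle h_i,1_B\rangle\le C\int_B|H_u[s]|\,ds .$$
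Hence $B\mapsto\langle h_i,1_B\rangle$ is an absolutely continuous measure. As simple functions are dense in $L_\infty$, its density represents $h_i$.

Next take $\bar u=G_u^+y$ with arbitrary $y\in L_\infty$. This shows that $m$ is represented by the integrable function $(H_u-hF_u)G_u^+$. Conditions a), c) and f) follow, together with
$$|h(s)|+|m(s)|\le C\,|H_u[s]|\le C\int_{(s,b]}\kappa(t-s)\,|p|(dt). \tag{23}$$
The same estimate holds for any tuple satisfying a), c) and f), as one sees by multiplying f) by $d(s)$ and by $G_u^+$.

**The $x$-component.** Keeping only $\bar x$ in (19) and applying Fubini's theorem, we get (8). Keeping only $\bar x_0$, we get e).

To prove b), suppose that $\alpha$, $\beta$ and $\mu$ vanish. By (8) and (23), $p=\pi(s)\,ds$ with
$$|\pi(s)|\le C\int_s^b\kappa(t-s)|\pi(t)|\,dt .$$
Multiplying by $e^{cs}$ and integrating gives
$$\int_a^be^{cs}|\pi|\,ds\le C\int_0^\infty\kappa(z)e^{-cz}dz\int_a^be^{ct}|\pi|\,dt .$$
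For large $c$ this forces $\pi=0$. Then $h=0$ by (23), contradicting $\mathsf n=1$.

**The time component.** Keep only $\theta$ in (19) and use (17). Since $\theta(t)-\theta(\sigma)=\int_\sigma^t\dot\theta\,ds$, we have
$$\int_\Delta p(dt)\int_a^tf_t[t,\sigma]\big(\theta(t)-\theta(\sigma)\big)\,d\sigma=\int_a^bM(s)\,\dot\theta(s)\,ds .$$
The triple integral involved converges absolutely by (5). Consequently,
$$l_{t_0}\theta(a)+l_{t_1}\theta(b)-\int_a^b\big(H[s]+M(s)\big)\dot\theta\,ds-\int_a^bD\,\theta\,ds+\sum_k\int_\Delta\Phi_{kt}\,\theta\,d\mu_k=0 .$$
The choice $\theta\equiv1$ gives (10). The choice $\theta(s)=-\int_s^b\phi\,d\sigma$, with arbitrary $\phi\in L_\infty$, gives $\int_a^b(H+M-E)\phi\,ds=0$. This is (9).

## 7. Proof of Theorem 3.1

Part (A) follows from Proposition 5.3 and Section 6. For part (B) we need a sufficient supply of trial controls.

**Lemma 7.1.** *(i) Every $(u,v)\in U(s)$ is a limit of points $(u',v)\in U(s)$ at which all $F_i$ are negative.*

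*(ii) There is a countable family of trial controls $(\omega,v,B)$ such that, for each $s\in\Delta$, the values $(\omega(s,x^0(s)),v)$ of those with $s\in B$ are dense in $U(s)$.*

*Proof.* (i) Choose $d\in\ker G_u$ with $F_{iu}d<0$ for the active $i$. Move from $u$ along a $C^1$ curve in the manifold $\{G(s,x^0(s),\cdot,v)=0\}$ with initial velocity $d$.

(ii) Let $\Sigma$ be the set of points of $\mathcal Q^0$ at which $G=0$, all $F_i<0$, and $G_u$ has full row rank. Near a point of $\Sigma$, split $u=(u_1,u_2)$ so that $G_{u_1}$ is invertible. The implicit function theorem gives an open box in which $\Sigma$ is the graph of a smooth function $u_1=\omega_1(t,x,u_2,v)$. Countably many such boxes cover $\Sigma$.

In each box, let $u_2$ run through a countable dense subset of its range. Let $v$ run through a countable dense subset of the part of $V$ in its range. Put $\omega=(\omega_1(\cdot,\cdot,u_2,v),u_2)$. For $B$, take the intersections of $\Delta$ with closed rational intervals over which $(s,x^0(s))$ stays in the $(t,x)$-projection of the box. Continuity of $\omega_1$ and part (i) give the required density. ∎

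Take the tuple provided by the second assertion of Proposition 5.3. It satisfies a)–h). A trial control remains one when $B$ is replaced by a measurable subset, so the integrand in (20) is nonpositive almost everywhere on $B$. Apply this to the countable family of Lemma 7.1 and use the continuity of $H(s,x^0(s),\cdot)$. For almost every $s$, we get
$$H(s,x^0(s),u,v)\le H[s]\quad\text{for all }(u,v)\in U(s).$$
By LR, $(u^0(s),v^0(s))\in U(s)$ almost everywhere. This proves (11) and Theorem 3.1. ∎

**Proof of Corollary 3.2.** The measures $\mu_k$ vanish near $a$ and $b$. Put $\psi_x(s)=p([s,b])$. Then $\psi_x(a)=l_{x_0}$, $\psi_x(b)=-l_{x_1}$, and $-d\psi_x=p$ on $[a,b)$. Integration by parts gives, for all but countably many $s$,
$$H(s,x,u)=\psi_x(s)f(s,s,x,u)+\int_s^b\psi_x(t)f_t(t,s,x,u)\,dt .$$
This is the modified Pontryagin function of [10] with its two time arguments equal. Thus d)–f) are the conditions of [10] in $x$ and $u$, and $h,m$ are bounded by (23).

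Replace $(s,b]$ by $[s,b]$ in the definition of $M$, which changes $M$ at countably many points at most. By Fubini's theorem,
$$M(s)=\int_a^sd\sigma\int_{[\sigma,b]}p(dt)\,f_t[t,\sigma]-\int_{[a,s)}p(dt)\,R(t).$$
So $\psi_t:=M-E$ is left continuous and of bounded variation. By (9), $H+\psi_t=0$ almost everywhere. Also,
$$-d\psi_t=\big(H_s-hF_t-mG_t\big)\,ds-\sum_k\Phi_{kt}\,d\mu_k-d\psi_x\,R,$$
$$\psi_t(a)=l_{t_0},\qquad-\psi_t(b)=l_{t_1}-\psi_x(b)R(b).$$
Here $H_s=\int_{[s,b]}p(dt)f_s[t,s]$ is the derivative in the inner time. These are conditions (28), (24) and (26) of [10]. The sign, slackness and nontriviality conditions there follow from a)–c). ∎

## 8. Proof of Theorem 3.3

By Lemma 7.1(i), we may assume that all $F_i$ are negative at the two points in (N3). The implicit function theorem gives $C^1$ functions $\omega_-$ and $\omega_+$, defined near $(a,x^0(a))$ and $(b,x^0(b))$ and equal to $u_-$ and $u_+$ at these points. With $v=v_\pm$, they satisfy $G=0$ and $F_i<0$. We attach to the process two short arcs governed by these feedbacks.

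**The enlarged Problem B.** Let $\Delta^*=[a-1,b+1]$. Add real unknowns $\lambda_-,\lambda_+$ with reference values zero, and add the components $-\lambda_\pm$ to $S$. Extend $\rho$ continuously to $\Delta^*$, with slope $\lambda_-$ on the left added interval and $\lambda_+$ on the right one. The state now belongs to $C(\Delta^*)$, and $x^0$ is extended by constants.

For $s\in\Delta$, define the kernels by the same formulas as before, now for all $t\in\Delta^*$. For $s$ in an added interval and $s<t$, put $A_j=0$ and
$$\mathcal N_0(t,s)=f\big(\rho(t),\rho(s),x(s),\omega_\pm(\rho(s),x(s)),v_\pm\big)\,\lambda_\pm .$$
The operator $\mathcal I$ now integrates over $\Delta^*$, and $e=(\rho(a-1),x_0,\rho(b+1),x(b+1))$. The mixed and state constraints are still imposed only on $\Delta$.

Since $f$ is smooth across the diagonal, these kernels are defined for small $\lambda_\pm$ of either sign. They have the smoothness, equicontinuity and integrability properties of Lemma 4.1, directly by uniform continuity. The proof of Lemma 4.2 is unchanged.

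The construction in Lemma 5.1 gives $\lambda_\pm>0$ and a process of smaller cost on $[\rho(a-1),\rho(b+1)]$. Two points need checking.

First, the state constraints must hold on the attached arcs. On these arcs the state is $C^1$ in the original time, and
$$\dot x(t)=f\big(t,t,x(t),\omega_\pm(t,x(t)),v_\pm\big)+\int_{t_0}^tf_t(t,s,w(s))\,ds .$$
As $\varepsilon\to0$, this tends uniformly to
$$f_-:=f(a,a,x^0(a),u_-,v_-)\quad\text{and}\quad f_+:=f(b,b,x^0(b),u_+,v_+)+R(b)$$
on the first and last arc, respectively. By (12), each $\Phi_k$ active at $a$ decreases along the first arc, and each $\Phi_k$ active at $b$ increases along the last. By (N1), they are nonpositive on these arcs. The other $\Phi_k$ are negative there by continuity.

Second, the processes must approach $w^0$ in the sense of Definition 2.2. Use the affine maps of $\Delta$ onto their time intervals. Outside two intervals of vanishing length, such a map equals $\rho\circ\sigma$, where $\sigma\to\mathrm{id}$ uniformly and $\dot\sigma\to1$. Uniform convergence of the states follows from the continuity of $x^0$. Convergence of the controls in $L_1$ follows from their boundedness and from approximation of $(u^0,v^0)$ in $L_1$ by continuous functions.

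Thus the assertions of Lemmas 5.1 and 5.2 about a Pontryagin minimum hold for the enlarged problem.

**The multipliers.** Let $p^*$ be the resulting measure on $\Delta^*$. Since $\lambda_\pm=0$ at the reference point, variations of $x$ supported outside $\Delta$ give $p^*=-l_{x_1}\delta_{b+1}$ on $\Delta^*\setminus\Delta$. Put
$$p=p^*|_\Delta-l_{x_1}\delta_b .$$
Variations with $\bar\lambda_\pm=0$ and with $\bar x$ constant on the added intervals give (19) and (20) for this $p$. Variations of $\lambda_-$ and $\lambda_+$ give
$$l_{t_0}+\int_\Delta p(dt)\,f(t,a,x^0(a),u_-,v_-)\le0,\qquad l_{t_1}+l_{x_1}f_+\ge0. \tag{24}$$
The normalization $\mathsf n=1$ is possible as before. Both inequalities in (24) are weak\* closed, so the proof of Proposition 5.3 and Sections 6–7 give a tuple satisfying a)–i) and (24).

Suppose that (13) fails for this tuple. Then $H$, $M$, $h$, $m$ and $D$ vanish almost everywhere, and (8)–(10) give
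$$p(\{a\})=-\sum_k\mu_k(\{a\})\,\Phi_{kx}[a],\qquad l_{t_0}=-\sum_k\mu_k(\{a\})\,\Phi_{kt}[a],$$
$$l_{x_1}=-\sum_k\mu_k(\{b\})\,\Phi_{kx}[b],\qquad l_{t_1}=-\sum_k\mu_k(\{b\})\,\Phi_{kt}[b].$$
Therefore (24) becomes
$$\sum_k\mu_k(\{a\})\big(\Phi_{kt}[a]+\Phi_{kx}[a]f_-\big)\ge0,\qquad\sum_k\mu_k(\{b\})\big(\Phi_{kt}[b]+\Phi_{kx}[b]f_+\big)\le0 .$$
By (12) and c), all these atoms vanish. Hence $\mu=0$ and $p=0$, and with e) we get $l'(e^0)=0$. Since $\alpha_0=0$, condition (N2) gives $\alpha=0$ and $\beta=0$. This contradicts b). ∎

## 9. Proof of Theorem 3.4

Limits as $s\to b$ are taken outside a null set, and $\mathrm B$ denotes the beta function.

**The costate near the final time.** Put $c=-l_{x_1}$. Near $b$ the measures $\mu_k$ vanish. By (8) and (23), we have there $p=c\,\delta_b+\pi(t)\,dt$ with $\pi\in L_1$ and
$$|\pi(s)|\le C(b-s)^{\gamma-1}+C\int_s^b(t-s)^{\gamma-1}|\pi(t)|\,dt .$$
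The $j$-th iterate of the kernel in this inequality is $(C\Gamma(\gamma))^j(t-s)^{j\gamma-1}/\Gamma(j\gamma)$. Iterating and summing the resulting series gives
$$|\pi(s)|\le C'(b-s)^{\gamma-1}. \tag{25}$$

**Only the terminal atom contributes to the limit of the energy.** We have $H[s]+M(s)=\int_{(s,b]}p(dt)\,Q(t,s)$, where
$$Q(t,s)=(t-s)^{\gamma-1}g[s]-(1-\gamma)\int_a^s(t-\sigma)^{\gamma-2}g[\sigma]\,d\sigma .$$
If $g$ is replaced by the constant $g_*$, this expression equals $(t-a)^{\gamma-1}g_*$, which is bounded near $b$.

Fix $\varepsilon>0$. By (14), $|g[\sigma]-g_*|\le\varepsilon(b-\sigma)^{1-2\gamma}$ for almost all $\sigma$ near $b$. For $\sigma<s<t<b$,
$$(b-\sigma)^{1-2\gamma}\le(b-s)^{1-2\gamma}+(t-\sigma)^{1-2\gamma}.$$
This follows from monotonicity if $\gamma\ge1/2$, and from subadditivity if $\gamma<1/2$. Hence, for almost all $s$ close enough to $b$ and all $t\in(s,b)$,
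$$|Q(t,s)|\le C_\varepsilon+2\varepsilon(b-s)^{1-2\gamma}(t-s)^{\gamma-1}+\frac\varepsilon\gamma\,(t-s)^{-\gamma}.$$
With (25), this yields
$$\int_s^b|\pi(t)|\,|Q(t,s)|\,dt\le C'\Big(\frac{C_\varepsilon}{\gamma}(b-s)^\gamma+2\varepsilon\,\mathrm B(\gamma,\gamma)+\frac\varepsilon\gamma\,\mathrm B(\gamma,1-\gamma)\Big).$$
Since $\varepsilon$ is arbitrary, the left side tends to zero as $s\to b$. By (9) and (10),
$$c\,Q(b,s)\to l_{t_1}\qquad\text{as }s\to b. \tag{26}$$

**Passage to the derivative.** Put $L=b-a$, $\;y(z)=c\,g[b-z]$ and $k(z)=c\,Q(b,b-z)$. Then
$$k(z)=z^{\gamma-1}y(z)-(1-\gamma)\int_z^Lr^{\gamma-2}y(r)\,dr .$$
By this formula and (26), $k$ is essentially bounded on $(0,L)$. The function $z^{1-\gamma}\int_z^Lr^{\gamma-2}y\,dr$ has derivative $-z^{-\gamma}k(z)$ and vanishes at $L$. Therefore
$$y(z)=z^{1-\gamma}k(z)+(1-\gamma)\int_z^Lr^{-\gamma}k(r)\,dr .$$
Substituting this into (1), we obtain for $0\le\tau<L$
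$$c\big(x^0(b-\tau)-x^0(a)\big)=\int_\tau^L(z-\tau)^{\gamma-1}y(z)\,dz=\int_0^Lk(r)\,W(\tau/r)\,dr,$$
where
$$W(z)=(1-z)^{\gamma-1}+\frac{1-\gamma}{\gamma}(1-z)^\gamma\quad(0\le z<1),\qquad W(z)=0\quad(z\ge1).$$
Thus
$$\frac{c\,\big(x^0(b)-x^0(b-\tau)\big)}{\tau}=\int_0^{L/\tau}k(\tau z)\,\big(W(0)-W(1/z)\big)\,dz. \tag{27}$$

Since $W'(0)=0$, the weight $W(0)-W(1/z)$ is $O(z^{-2})$ at infinity, so it is integrable on $(0,\infty)$. Its integral over $(0,r)$, $r>1$, equals $r\big(1-(1-1/r)^\gamma\big)/\gamma$, which tends to $1$ as $r\to\infty$. By (26) and dominated convergence, (27) tends to $l_{t_1}$ as $\tau\to0$. This proves part (A).

**Failure of the classical condition for $\gamma<1/2$.** Put $q=(1-\gamma)/(1-2\gamma)>1$. Consider the system with $t_0=0$, $x(0)=0$, a scalar unconstrained control $u$, and
$$x^1(t)=\int_0^t(t-s)^{\gamma-1}u(s)\,ds,\qquad x^2(t)=\int_0^t(t-s)^{\gamma-1}\Big(\frac{|u(s)|^q}{q}-\frac{x^1(s)}{\mathrm B(\gamma,\gamma)}\Big)ds .$$
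The final time is free, and the cost is
$$J=x^2(t_1)+\frac{\gamma}{1-\gamma}\,t_1+(t_1-1)^2 .$$
The function $g$ and the cost are $C^1$. For $\gamma=1/3$ they are polynomial.

By Fubini's theorem and Young's inequality,
$$x^2(t)=\int_0^t(t-s)^{\gamma-1}\Big(\frac{|u(s)|^q}{q}-(t-s)^\gamma u(s)\Big)ds\ \ge\ -\frac{\gamma}{1-\gamma}\,t,$$
with equality exactly when $u(s)=(t-s)^{1-2\gamma}$ almost everywhere on $(0,t)$. The unique global minimizer is therefore
$$t_1=1,\qquad u^0(s)=(1-s)^{1-2\gamma}.$$
This control is Hölder continuous of order $1-2\gamma$, and so is the corresponding $x^1$ near $t=1$. Hence (14) holds with $O$ in place of $o$.

Along the minimizer, the substitution $1-\tau-s=\tau z$ gives
$$x^2(1-\tau)+\frac{\gamma}{1-\gamma}(1-\tau)=\tau\int_0^{(1-\tau)/\tau}\Theta(z)\,dz,$$
$$\Theta(z)=\frac1q\Big(1+\frac1z\Big)^{1-\gamma}-\Big(1+\frac1z\Big)^{1-2\gamma}+1-\frac1q .$$
The function $\Theta$ is positive by the strict Young inequality. It is $O(z^{\gamma-1})$ at zero. It is $O(z^{-2})$ at infinity, because $(1-\gamma)/q=1-2\gamma$. Thus $c_\gamma=\int_0^\infty\Theta\,dz$ is finite and positive, and the left derivative of $x^2$ at $t=1$ equals $-\gamma/(1-\gamma)-c_\gamma$.

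For any tuple satisfying a)–h), we have $l_{x_1}=(0,\alpha_0)$ and $l_{t_1}=\alpha_0\gamma/(1-\gamma)$. If $\alpha_0=0$, then (8) is homogeneous and $p=0$, as in Section 6. Then e) and (9) give $\beta=0$, contrary to b). Hence $\alpha_0>0$, and
$$l_{t_1}+\frac{d^-}{dt}\big(l_{x_1}x^0(t)\big)\Big|_{t=1}=-\alpha_0c_\gamma<0 .$$
This proves part (B). ∎
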